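# Max-stable sketches versus streaming algorithms: a simulation of exponential size, and norms that require it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a signal $f:\{1,\ldots,N\}\to\{0,\ldots,M\}$ be acquired through updates $f(i):=\max\{f(i),a\}$. The max-stable sketches of Stoev and Taqqu can be maintained in such streams. Unlike the memory of a general streaming algorithm, they can also be combined across signals. We show that the worst-case cost of this feature is exactly exponential in the space of the algorithm.

*(i)* Every randomized one-pass algorithm with $n$ memory states, any clock included, can be replaced by $O(n^3)$ max-stable sketch values of monotone transforms of $f$. The success probability drops by an arbitrarily small constant.

*(ii)* A positive power of $n$ is necessary, even for deciding whether a norm of a 0–1 signal is large or small.

*(iii)* For all large $N$, there is a monotone norm that can be approximated within $1\pm\epsilon$, on every such stream, with $\mathrm{poly}(1/\epsilon,\log N,\log M)$ bits. Yet $s$-bit sketches of any kind that give its dominance norm within a factor $D$, for any number of signals, must have $(s+1)D\ge N^{1/100}$.

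The norms come from a random construction, and all algorithms have read-only access to their definition.

## 1. Introduction and motivation

Consider a signal $f:\{1,\ldots,N\}\to\{0,\ldots,M\}$ which starts at zero. In a *max-updated stream*, pairs $(i,a)$ arrive in arbitrary order, and each one sets $f(i):=\max\{f(i),a\}$. This model contains the aggregate model, where each index appears once. For $M=1$ it describes a set whose elements are listed with repetitions. Concatenating the streams of signals $f_1,\ldots,f_R$ produces their pointwise maximum $f^*$. A norm of $f^*$ is called a *dominance norm*, after Cormode and Muthukrishnan (2003).

For this model, Stoev and Taqqu (2010) introduced the *max-stable sketch*
$$E_j(f):=\max_{1\le i\le N}f(i)Z_j(i),\qquad 1\le j\le K, \tag{1}$$
with independent standard $\alpha$-Fréchet variables $Z_j(i)$. It extends the exponential minima of Cohen (1997), and it estimates the $\ell_\alpha$-norm for any $\alpha>0$.

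The sketch does two jobs. It processes a stream in small space. It also summarizes signals that are observed separately, because $E_j(f^*)=\max_rE_j(f_r)$. Can the second job be done whenever the first can, and are max-stable sketches then enough?

Results on linear sketches suggest that the answer should be yes, at least for norms. Li, Nguyen and Woodruff (2014) showed that algorithms which tolerate very long streams of signed additive updates can be replaced by linear sketches, with a logarithmic loss in space. Andoni, Krauthgamer and Razenshteyn (2018) showed that if distances in a normed space have $s$-bit sketches with approximation factor $D$, then the space embeds in $\ell_p$, for fixed $p<1$, with distortion $O(sD)$. Sum-stable sketches then apply.

We answer the question for max-updated streams in two parts.

*Max-stable sketches are universal if an exponential loss is allowed.* An algorithm with $s$ bits of memory, any clock included, can be replaced by $O(2^{3s})$ values of the form (1), applied to monotone transforms of $f$ (Theorem 1). This holds for every problem, and the bound involves neither $N$ nor $M$. It cannot be improved to $2^{o(s)}$, even for deciding whether a norm is large or small (Corollary 2).

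*At polylogarithmic size, sketches can fail completely.* We construct a monotone norm which can be approximated within $1\pm\epsilon$ on every max-updated stream, of any length, with $\mathrm{poly}(1/\epsilon,\log N,\log M)$ bits. For this norm, sketches of polylogarithmic size cannot give the dominance norm of arbitrarily many signals even within a factor $N^{1/101}$ (Corollary 1). The lower bound allows arbitrary encodings and unlimited shared randomness. The norm comes from a random construction, which both the algorithm and the sketches may consult.

Streaming and sketching have been compared before. Feldman, Muthukrishnan, Sidiropoulos, Stein and Svitkina (2010) proved that deterministic streaming algorithms for total order-independent functions can be made mergeable. They gave counterexamples for private randomness, for promise problems, and for relations derived from promise problems. With shared randomness, exponential gaps are known for promise problems such as counting triangles in bounded-degree graphs with many triangles; see Kallaugher, Kapralov and Price (2018) and Kallaugher and Price (2020). In Corollary 1 the quantity is a norm, the input carries no promise, and the sketches miss by a polynomial factor.

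Several of our tools are borrowed.

- Capacity constraints placed on an expander come from the matroids of Balcan and Harvey (2011).
- Counting items with few later neighbours is due to Cormode, Jowhari, Monemizadeh and Muthukrishnan (2017), who approximate matchings in graphs promised to be sparse. This is the closest algorithmic precedent.
- Sampling last occurrences is the device of Chakraborty, Vinodchandran and Meel (2022). Refusing new samples when memory is full appears in Kallaugher and Price (2020).
- The lower bound uses the density-restoring partition of Göös, Pitassi and Watson (2017).
- Spanning-tree formulas were applied to finite-memory algorithms by Leighton and Rivest (1986).

In summary, the separation rests on a structure which is sparse locally but expands globally. A streaming algorithm can hold one item and compare it with later ones, so local sparsity is all it needs. Separate sketches must decide independently what to keep, and expansion prevents them from keeping related items.

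## 2. Simulating streaming algorithms with max-stable sketches

A *problem* assigns to each signal $f$ a set of acceptable answers. This covers approximation problems and promise problems.

An *algorithm with $n$ states* first draws a read-only random seed of any length. The seed determines an initial state, an $n\times n$ stochastic transition matrix $P_{i,a}$ for each update $(i,a)$, and an answer for each final state. Thus fresh coin tosses are free, but a clock must be stored in the state. An algorithm with $s$ bits has $n\le2^s$.

For distinct states $\sigma,\tau$, define the signal
$$g_{\sigma\tau}(i):=\sum_{a=1}^{f(i)}P_{i,a}(\sigma,\tau). \tag{2}$$

**Theorem 1.** *Let $\delta,\eta\in(0,1)$. Suppose that an algorithm with $n$ states solves a problem with probability at least $1-\delta$ on every max-updated stream of length at most $9N^2M/\eta^2$. Take independent ideal-precision max-stable sketches of the signals $g_{\sigma\tau}$, each with $\alpha=1$ and size $\lceil18n/\eta^2\rceil+2$.*

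*From these $O(n^3/\eta^2)$ values and the seed, one can solve the problem for every $f$ with probability at least $1-\delta-\eta$.*

The proof is given in the Appendix. We feed the algorithm a random stream that produces $f$. The law of its final state is a ratio of polynomials in the norms $\|g_{\sigma\tau}\|_{\ell_1}$. These polynomials have non-negative coefficients and degree less than $n$, so the law is stable under small relative errors.

**Remarks:**

- The value $g_{\sigma\tau}(i)$ is a non-decreasing function of $f(i)$. Hence the sketch of $f^*$ is the componentwise maximum of the sketches of $f_1,\ldots,f_R$. For 0–1 signals, (2) is just a reweighting of $f$.
- Constant memory gives sketches of constant size, and $O(\log\log N)$ bits give sketches of polylogarithmic size.

## 3. Approximating packing norms in max-updated streams

From now on, $N$ is sufficiently large. We make no attempt to optimize constants or exponents. Set
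$$q:=\lfloor N^{1/60}\rfloor,\quad L:=q^3,\quad d:=q^7,\quad V:=10d^2L,\quad\lambda:=q^{-3}/100.$$

Call the elements of $[N]=\{1,\ldots,N\}$ *points*. Given permutations $\pi_1,\ldots,\pi_d$ of $[N]$, define the *line* with label $\ell\in[N]$ as the set $\{\pi_1(\ell),\ldots,\pi_d(\ell)\}$. An *incidence* is a pair consisting of a point and a line containing it. Distinct points on a common line are *neighbours*. Let
$$T(x,\ell):=\frac1d\,\#\{j:\pi_j(\ell)=x\},$$
and let $\Pi$ be the $N\times N$ matrix with all entries $1/N$.

**Proposition 1.** *The permutations can be chosen so that:*

**(S)** *any collection of points and lines with $v\le V$ members in total spans at most $5v/4$ incidences;*

**(E)** *the operator norm of $T-\Pi$ is at most $\lambda$.*

Fix such a choice. For an integer $b\ge1$, a set of points is *$b$-admissible* if it has at most $b$ points on each line. Define the *packing norm*
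$$\|f\|_{(b)}:=\max\Big\{\sum_{i\in I}|f(i)|:\ I\text{ is }b\text{-admissible},\ |I|\le L\Big\}. \tag{3}$$
This is a norm on $\mathbb R^N$, and it is non-decreasing in each $|f(i)|$.

**Theorem 2.** *Let $\epsilon\in(0,1)$, $\delta\in(0,1/2)$ and $b\ge120/\epsilon$. There is a one-pass algorithm which, on every max-updated stream, approximates $\|f\|_{(b)}$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$. It uses*
$$\mathrm{poly}(1/\epsilon,\log N,\log M)\,\log(1/\delta)$$
*bits, including all stored random bits, regardless of the length of the stream.*

The idea is as follows. Order a set of points by their last occurrences in the stream. Call a point of an ordered set *$k$-exposed* if every line through it contains fewer than $k$ later points of the set. The $b$-exposed points form a $b$-admissible set. By (S), this set is nearly optimal in every order, provided the original set is not too large. A point can test whether it is exposed by watching only the rest of the stream. Large sets need no such test, because their indicators have norm $L$.

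For $b=1$ and a constant gap, logarithmic space is enough.

**Theorem 3.** *There is an absolute integer constant $C_0$ with the following property. For each integer $1\le w\le L$, there is a one-pass algorithm with $N^{O(1)}$ states which distinguishes*
$$\|f\|_{(1)}\le w/C_0\qquad\text{from}\qquad\|f\|_{(1)}\ge w$$
*with probability at least $5/6$, for 0–1 signals given by max-updated streams of any length.*

The proofs are given in the Appendix.

## 4. Approximating dominance norms from sketches

An *$s$-bit sketching scheme for $R$ signals* maps each $f_r$ separately to a string of $s$ bits. The maps are arbitrary. They may depend on $r$, on private coins, and on a shared random string of unlimited length. A decoder sees the $R$ strings and the shared randomness. Every mergeable summary gives such a scheme.

For $D\ge1$, the scheme is a *$D$-approximation* if, on every input, its output lies in $[\|f^*\|,D\|f^*\|]$ with probability at least $2/3$.

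**Theorem 4.** *Let $1\le b<R\le q$ be integers. Suppose that an $s$-bit sketching scheme distinguishes*
$$\|f^*\|_{(b)}\le bq^2\qquad\text{from}\qquad\|f^*\|_{(b)}\ge Rq^2$$
*with probability at least $2/3$, whenever $f_1,\ldots,f_R$ are 0–1 signals with disjoint supports. Then*
$$s+1\ge\frac q{2R}.$$

The proof is given in the Appendix. Combining it with Section 3 gives the two separations.

**Corollary 1.** *Let $b=\lceil N^{1/180}\rceil$. For every $\epsilon\in(0,1)$, the norm $\|\cdot\|_{(b)}$ can be approximated within $1\pm\epsilon$ in max-updated streams, with probability $2/3$, using $\mathrm{poly}(1/\epsilon,\log N,\log M)$ bits.*

*However, an $s$-bit sketching scheme which $D$-approximates this norm of the maximum of $\lfloor bD\rfloor+1$ signals, even 0–1 signals, must satisfy*
$$(s+1)D\ge N^{1/100}.$$

*Proof.* For $\epsilon\ge120/b$, use Theorem 2. For smaller $\epsilon$ we have $N\le(120/\epsilon)^{180}$, so $f$ can be stored.

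Put $R=\lfloor bD\rfloor+1\le2bD$. If $R\le q$, a $D$-approximation distinguishes the two cases of Theorem 4, so $(s+1)D\ge q/(4b)$. If $R>q$, the same inequality follows from $bD\ge q$. Finally, $q/(4b)\ge N^{1/100}$ for large $N$. $\Box$

**Corollary 2.** *There is a constant $c>0$ such that the following holds for arbitrarily large $n$. Some gap problem for a norm of 0–1 signals is solved with probability $5/6$ by an algorithm with $n$ states, but every sketch of the form*
$$\max_{1\le i\le N}f(i)W_j(i),\qquad1\le j\le K,$$
*that solves it with probability $2/3$ has $K\ge n^c$. Here the $W_j(i)\ge0$ may have any joint distribution and ideal precision.*

*Proof.* Use Theorem 3 with $w=C_0q^2$, so that $n=N^{O(1)}$. Given the $W_j(i)$, each sketch value of a 0–1 signal is one of at most $N+1$ numbers. The sketches combine by maxima, so they form a scheme with $s=K\lceil\log_2(N+1)\rceil$. Theorem 4, with $b=1$ and $R=C_0$, gives $K=\Omega(q/\log N)$. $\Box$

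**Remarks:**

1. For 0–1 signals, the sketches of Theorem 1 have the form in Corollary 2. The worst-case number of sketch values needed to simulate $s$ bits of memory is therefore $2^{\Theta(s)}$.
2. For any monotone norm, $\sum_r\|f_r\|$ is an $R$-approximation of $\|f^*\|$. For $b=1$ and $2\le R\le q$, Theorem 4 says that improving this trivial factor at all takes $q/(2R)-1$ bits per signal.
3. We do not know the best exponent in Theorem 1, or an explicit norm with the properties in Corollary 1.

## Appendix

### Background

We use the following known facts.

**(F1) Max-stability** (Stoev and Taqqu, 2010). For $\alpha=1$ and $g\ne0$, the variables $1/E_j(g)$ are independent and exponential with rate $\|g\|_{\ell_1}$.

**(F2) Matrix-forest theorem** (see Chebotarev and Agaev, 2002). Let $\Delta$ be an $n\times n$ matrix with zero row sums and off-diagonal entries $-w_{\sigma\tau}\le0$. A *forest* $F$ is an acyclic set of arcs with at most one arc leaving each vertex. Its weight $w(F)$ is the product of the weights $w_{\sigma\tau}$ of its arcs, and the empty forest has weight 1. Draw $F$ with probability proportional to $w(F)$. Then $(I+\Delta)^{-1}(\sigma,\tau)$ is the probability that the path in $F$ starting at $\sigma$ ends at $\tau$.

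**(F3) Distinct counters** (Bar-Yossef et al., 2002). For $\gamma\in(0,1)$, there is a counter of $O(\gamma^{-2}\log^2N)$ bits, seed included, whose reading depends only on its seed and on the set of points inserted. For each fixed set, the reading is within a factor $1\pm\gamma$ of its size with probability at least $1-N^{-4}$.

**(F4) Small-bias strings** (Naor and Naor, 1993). A string $\xi\in\{0,1\}^N$ can be generated from $O(\log N)$ random bits so that each non-trivial character has expectation at most $N^{-2}$ in absolute value. Expanding an indicator in characters gives, for every $A\subseteq[N]$,
$$\big|\mathbb P\{\xi=0\text{ on }A\}-2^{-|A|}\big|\le N^{-2}.$$

**(F5) Matrix Bernstein inequality** (Tropp, 2012). Take $d$ independent $N\times N$ random matrices with mean zero and operator norm at most 1. For $0<\lambda\le1$, their average has norm greater than $\lambda$ with probability at most $2N\exp(-\lambda^2d/3)$.

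### Proofs for Section 2

**Proof of Theorem 1.** Let $U:=\{(i,a):1\le a\le f(i)\}$ and $\beta:=\eta/(3N)$. Generate a stream independently of the seed, as follows. At each step, stop with probability $\beta/(\beta+|U|)$, and otherwise emit a uniform element of $U$.

A given element of $U$ is never emitted with probability $\beta/(\beta+1)$. So the stream produces $f$ with probability at least $1-\eta/3$. Its expected length is $|U|/\beta\le3N^2M/\eta$, so it exceeds the permitted length with probability at most $\eta/3$. The algorithm therefore gives an answer acceptable for $f$ with probability at least $1-\delta-2\eta/3$.

Fix the seed. It remains to reproduce the law of the final state within total variation distance $\eta/3$. Put $Q:=\sum_{u\in U}P_u$. That law is the row, indexed by the initial state, of
$$\sum_{t\ge0}\frac\beta{\beta+|U|}\Big(\frac Q{\beta+|U|}\Big)^t=(I+\Delta)^{-1},\qquad\Delta:=\frac{|U|I-Q}\beta.$$
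Fact (F2) applies, with $w_{\sigma\tau}=Q(\sigma,\tau)/\beta=\|g_{\sigma\tau}\|_{\ell_1}/\beta$.

With $k=\lceil18n/\eta^2\rceil+2$, define
$$\widehat w_{\sigma\tau}:=\frac{k-1}{\beta\sum_{j=1}^k1/E_j(g_{\sigma\tau})},$$
and set $\widehat w_{\sigma\tau}:=0$ if the sketch vanishes. These estimates are independent. By (F1) and the inverse moments of the Gamma law,
$$\mathbb E\,\widehat w_{\sigma\tau}=w_{\sigma\tau},\qquad\mathbb E\,\widehat w_{\sigma\tau}^2=\Big(1+\frac1{k-2}\Big)w_{\sigma\tau}^2.$$
A forest has fewer than $n$ arcs. Hence $\widehat w(F)$ has mean $w(F)$ and variance at most
$$\big(\exp(n/(k-2))-1\big)w(F)^2\le\eta^2w(F)^2/9.$$

The total variation distance between the two normalized forest laws is at most
$$\sum_F|\widehat w(F)-w(F)|\Big/\sum_Fw(F),$$
and this has expectation at most $\eta/3$. The decoder builds $\widehat\Delta$ from $\widehat w$, draws a state from the initial row of $(I+\widehat\Delta)^{-1}$, and returns the answer of that state. $\Box$

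### Proofs for Section 3

Write $\nu_b(S)$ for the largest size of a $b$-admissible subset of $S$. Every point has fewer than $d^2$ neighbours. The definition (3) and a greedy choice give
$$\|1_S\|_{(b)}=\min\{L,\nu_b(S)\},\qquad\nu_b(S)\ge\nu_1(S)\ge|S|/d^2. \tag{4}$$

**Proof of Proposition 1.** Choose the permutations independently and uniformly. By (F5), property (E) fails with probability at most $2N\exp(-q/30000)=o(1)$.

Suppose that (S) fails for a collection of size $v$. Then $u:=\lfloor5v/4\rfloor+1$ distinct equations $\pi_j(\ell)=x$ hold within it. There are at most $(6N/v)^v$ collections. For each one, there are at most $\binom{dv^2}u\le(3dv)^u$ sets of equations. Each set holds with probability at most $(N-u)^{-u}\le(2/N)^u$. Since $6dv\le N$, the failure probability is at most
$$\sum_{v=1}^V\Big(\frac{6N}v\Big)^v\Big(\frac{6dv}N\Big)^{5v/4}\le\sum_{v\ge1}\Big(\frac{6^9d^5V}N\Big)^{v/4}.$$
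This is $o(1)$, because $d^5V=10q^{52}$ and $N\ge q^{60}$. $\Box$

**Proof of Theorem 2.** Put $\gamma:=\epsilon/20$, so that $b\ge6/\gamma$. We first treat a stream of points with set of distinct elements $S$. Write $\nu:=\nu_b(S)$. The algorithm below returns 0 on the empty stream, so assume $\nu\ge1$.

*Large sets.* Run one distinct counter on the whole stream, and return $L$ if it reads at least $2d^2L$. Suppose the counter is accurate. Then this answer is correct by (4), and it is given whenever $|S|>3d^2L$. So we need to analyse the rest of the algorithm only for $|S|\le3d^2L\le V/3$.

*Tokens.* A *token* started at an occurrence of $x$ watches the later updates. When $y\ne x$ arrives, the token inserts $y$ into a separate distinct counter for each line containing both $x$ and $y$. Counters are opened when first needed. The token dies if:

- $x$ occurs again;
- it needs more than $\lceil1/\gamma\rceil$ counters; or
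- one of its counters reads at least $(1-\gamma)b$.

A token occupies $O(\gamma^{-3}\log^2N)$ bits.

For the analysis, imagine a token at every position of the stream, each with independent randomness. Call a token *faithful* if its counters are accurate at all times. At most $d$ lines pass through its point, and each counter sees at most $d$ different non-empty sets. So a token is unfaithful with probability at most $d^2N^{-4}\le N^{-3}$.

At any time, only the tokens at the current last occurrences can be alive, and there are at most $N$ of them. A live faithful token sits at a $b$-exposed point of the current set, and the exposed points form an admissible subset of $S$. Therefore, at each fixed time,
$$\mathbb E(\text{number of live tokens})\le\nu+N^{-2}\le2\nu. \tag{5}$$

Let $\Lambda$ be the number of tokens alive at the end. With probability at least $1-N^{-2}$, all tokens at the final last occurrences are faithful. We claim that then
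$$(1-10\gamma)\nu\le\Lambda\le\nu. \tag{6}$$
The upper bound was just explained. For the lower bound, apply Lemma 1(c) with $k=\lfloor(1-2\gamma)b\rfloor$. If $x\in\Gamma$ and $e(x)<\lceil1/\gamma\rceil$, the last token of $x$ opens at most $e(x)+1\le\lceil1/\gamma\rceil$ counters. Each reads less than $(1+\gamma)k<(1-\gamma)b$, so the token survives. By Lemma 1(b), at most $10\gamma(z+h)$ points have $e(x)\ge\lceil1/\gamma\rceil$. Also, $k-4-10\gamma\ge(1-2\gamma)b-6\ge(1-3\gamma)b$. Hence
$$\Lambda\ge z+(k-4)h-10\gamma(z+h)\ge(1-10\gamma)(z+bh).$$
Lemma 1(a) now gives (6).

*Counting the survivors.* Set $\kappa:=\lceil400/\gamma^2\rceil$ and $B:=10^4\kappa^2$. For each $0\le j\le\log_2N$, run a thread which marks each position independently with probability $2^{-j}$. The thread starts the token of a marked position unless it already holds $B$ live tokens. Dead tokens are erased.

Let $c_j$ be the final number of tokens in thread $j$. Let $j^*$ be the largest $j$ with $c_j\ge\kappa$, or 0 if there is none. Return $\min\{L,2^{j^*}c_{j^*}\}$.

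Let $j_0$ be the largest $j\ge0$ with $2^{-j}\nu\ge4\kappa$, or 0 if there is none. Thus $2^{-j_0}\nu<8\kappa$. By (5), thread $j$ is full at a given position with probability at most $2^{1-j}\nu/B$. This event depends only on earlier marks and tokens. It is therefore independent of the mark and of the survival of the token at that position. Using (5) again, the expected number of marked survivors refused by threads $j\ge j_0$ is at most
$$\sum_{j\ge j_0}\frac{(2^{1-j}\nu)^2}B\le\frac{4(16\kappa)^2}{3B}<0.04.$$

Given the randomness of the tokens, the number of marked survivors in thread $j$ is binomial with parameters $\Lambda$ and $2^{-j}$. On the event (6), Chebyshev's inequality shows that these numbers are within $\gamma\kappa$ of their means for all $j\ge j_0$, except with probability $16\kappa/(\gamma\kappa)^2\le0.04$. Thus, with probability at least $0.9$, the counter on the whole stream is accurate, (6) holds, no marked survivor is refused by a thread $j\ge j_0$, and
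$$|c_j-2^{-j}\Lambda|\le\gamma\kappa\qquad\text{for all }j\ge j_0.$$

Assume these events. If $j_0>0$, then $c_{j_0}\ge2\kappa-\gamma\kappa\ge\kappa$. So $j^*\ge j_0$ in all cases. If $j^*=0$, then $c_0=\Lambda$. Otherwise $c_{j^*}\ge\kappa$. In both cases,
$$\Lambda/(1+\gamma)\le2^{j^*}c_{j^*}\le\Lambda/(1-\gamma).$$
This approximates $\|1_S\|_{(b)}$ with $O(\gamma^{-7}\log^3N)$ bits.

*General signals.* Round each positive update value down to a power of $1+\gamma$. This changes the norm by a factor of at most $1+\gamma$. The integral in Lemma 2 becomes a positive combination of the norms of $O(\gamma^{-1}\log(2M))$ level sets. Each level set is the set of points in the substream of updates with value at least that level.

Run the algorithm above on each substream. Take medians of independent copies, so that the total failure probability is at most $\delta$. Since $4/b\le\gamma$, the ratio of the resulting estimate to $\|f\|_{(b)}$ lies between $(1-10\gamma)/(1+\gamma)^2\ge1-\epsilon$ and $(1-\gamma)^{-2}\le1+\epsilon$. $\Box$

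**Proof of Theorem 3.** Put $p:=2^{-50}/w$. A *register* is either empty or holds a point $x$ together with the seed of a string $\xi$ from (F4). When a point $y$ arrives, do the following.

1. Empty the register if $y=x$, or if $y$ is a neighbour of $x$ and $\xi(y)=1$.
2. If the register is now empty, then with probability $p$ store $y$ with a fresh string.

For an ordered set $U$, let $\deg_U(x)$ be the number of later neighbours of $x$ in $U$. We have
$$G(U):=\sum_{x\in U}2^{-\deg_U(x)}\le2\nu_1(U). \tag{7}$$
Indeed, retain each point with probability $1/2$. The retained points with no retained later neighbour form a 1-admissible set of expected size $G(U)/2$.

Let $S_u$ be the set of points seen up to time $u$, ordered by last occurrence. Let $a_u(x)\le p$ be the probability that $x\in S_u$ was stored at that occurrence. The fresh string is independent of this event. So the register holds $x$ at time $u$ with probability
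$$a_u(x)\,2^{-\deg_{S_u}(x)}, \tag{8}$$
up to an error of $N^{-2}$. By (7), for every set $U$ and every time,
$$\mathbb P\{\text{the register holds a point of }U\}\le2p\,\nu_1(U)+1/N. \tag{9}$$
In particular, if $\|f\|_{(1)}\le w/C_0<L$, the register ends occupied with probability at most $2^{-49}/C_0+1/N$.

Now suppose that $\|f\|_{(1)}\ge w$. Extending a suffix of the stream by one update raises $\nu_1$ of its set of points by at most one. So some suffix has a set of points $W$ with $\nu_1(W)=w$. By (4), $|W|\le d^2L$.

Order $W$ by last occurrence and apply Lemma 1 with $k=5$. Then $|\Gamma|\ge z+h\ge w$. Each $x\in\Gamma$ has $\deg_W(x)\le4(1+e(x))$, and the average of $e(x)$ over $\Gamma$ is at most 10. Jensen's inequality and (7) give
$$2^{-44}w\le2^{-44}(z+h)\le G(W)\le2w. \tag{10}$$

Let $W^+$ consist of $W$ and all points with more than 100 neighbours in $W$. We claim that
$$\nu_1(W^+)\le2(z+h)\le2^{46}w. \tag{11}$$
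Consider a 1-admissible subset of $W^+$. At most $h$ of its points lie on lines of $H$, and at most $z$ of the others lie in $W$. If the claim fails, we can pick a set $I$ of exactly $z+h+1$ of the remaining points. A line outside $H$ has at most five points of $W$. So each point of $I$ lies on more than 20 lines outside $H$ that meet $W$. Since $|W\cup I|\le2|W|+1\le V/3$, Lemma 1(b) applies to $W\cup I$ with the same family $H$. It gives $20|I|\le10(z+|I|+h)$, a contradiction.

By (9) and (11), at any time the register holds a point of $W^+$ with probability at most $1/8+1/N$. There are two cases.

*Case 1: at some time $u$, just before or during the suffix, the register is occupied with probability at least $1/2$.* Then the terms (8) with $x\notin W^+$ sum to at least $3/8-2/N\ge1/4$. These points do not occur again, and each gains at most 100 later neighbours. So the register ends occupied with probability at least $2^{-102}-1/N$.

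*Case 2: there is no such time.* Then each position of the suffix is stored with probability at least $p/2$. By (8) and (10), the register ends occupied with probability at least $pG(W)/2-1/N\ge2^{-95}-1/N$.

In both cases the probability is at least $2^{-103}$. Run $2^{104}$ independent registers, and answer "large" if any of them ends occupied. With $C_0:=2^{60}$, the two error probabilities are at most $\exp(-2)$ and $1/32+o(1)$. Both are less than $1/6$. The memory is $O(\log N)$ bits. $\Box$

### Proofs for Section 4

**Proof of Theorem 4.** Put $m:=q^2$. Let $f_r$ be the indicator of $\{X_{r,1},\ldots,X_{r,m}\}$, where the points are drawn in one of two ways.

- *Independent case.* All $Rm$ points are independent and uniform.
- *Planted case.* Draw independent uniform line labels $Y_1,\ldots,Y_m$. Set $X_{r,j}:=\pi_{k(r,j)}(Y_j)$, with independent uniform indices $k(r,j)\in[d]$.

In the independent case, some two points are equal or are neighbours with probability at most $L^2d^2/N=o(1)$. Otherwise the supports are disjoint and $\|f^*\|_{(b)}=Rm$, since $Rm\le L$.

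In the planted case, $m$ lines cover the support of $f^*$, so $\|f^*\|_{(b)}\le bm$. Two points with different indices $j$ coincide with probability $1/N$. By (E), two points with the same index $j$ coincide with probability $N^{-1}\sum_{x,\ell}T(x,\ell)^2\le N^{-1}+\lambda^2$. So the supports are disjoint except with probability $L^2/N+R^2m\lambda^2=o(1)$.

The scheme therefore distinguishes the two cases with advantage $1/3-o(1)$. Fix a value of the shared randomness which retains this advantage, and let $A_1,\ldots,A_R$ be the sketches. Each $A_r$ has the same law in both cases. In the independent case, their joint law is the product of these laws.

In the planted case, $(A_1,\ldots,A_{r-1})$ is a function of $Y=(Y_1,\ldots,Y_m)$ and of independent auxiliary randomness. Its conditional law given $Y$ is unchanged when the coordinates of $Y$ are permuted, because the signals do not record the index $j$. We may thus generate it from a uniformly permuted copy of $Y$ without changing its joint law with $A_r$.

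Condition on the auxiliary randomness and on the private coins of the $r$-th sketch, which are independent of each other. Apply Lemma 4 with $t=(r-1)s$, and average. The joint law of $A_r$ and $(A_1,\ldots,A_{r-1})$ is then within total variation distance
$$\frac{(r-1)(s+1)^2}m+\exp(6\lambda m)-1$$
of the product of their two laws.

Sum over $r=2,\ldots,R$. Since $6\lambda m=0.06/q$ and $R\le q$, the triangle inequality gives
$$\frac13-o(1)\le\frac{R^2(s+1)^2}{2q^2}+0.07.$$
For large $N$, this implies $R(s+1)\ge q/2$. $\Box$

### Auxiliary lemmas

**Lemma 1.** *Let $S$ be a non-empty set of at most $V/3$ points. Call a line* active *if it contains at least two points of $S$. Let $H$ be a family of $h$ active lines, and let $z$ be the number of points of $S$ on no line of $H$. For $x\in S$, let $e(x)$ count the active lines through $x$ that are not in $H$. Then:*

**(a)** *$\nu_b(S)\le z+bh$ for every $b$.*

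**(b)** *$\sum_{x\in S}e(x)\le10(z+h)$.*

**(c)** *Suppose that $S$ is ordered, $k\ge5$, and $H$ consists of all lines with more than $k$ points of $S$. Then there is a set $\Gamma$ of at least $z+(k-4)h$ points of $S$, each of which is $k$-exposed and lies on at most one line of $H$.*

*Proof.* Part (a) is immediate.

There are fewer than $2|S|$ active lines. Otherwise $S$ and $2|S|$ of these lines would span at least $4|S|$ incidences, contrary to (S). So (S) applies to every collection of active lines and points of $S$.

For (b), put $u:=\sum_xe(x)$. There are at most $u/2$ active lines outside $H$. Let $j\le u$ be the number of points of $S$ that lie both on such a line and on a line of $H$. These $j$ points, the $z$ uncovered points, and all active lines together span at least $u+j$ incidences. Hence
$$u+j\le\tfrac54(h+z+u/2+j).$$
Using $j\le u$, we obtain $u\le\frac54(h+z)+\frac78u$, which is (b).

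For (c), consider the points of $S$ on at least two lines of $H$, and let $u'$ be their number of incidences with $H$. There are at most $u'/2$ such points. So $u'\le\frac54(h+u'/2)$, and thus $u'\le4h$.

Take the last $k$ points of $S$ on each line of $H$, and discard those that lie on another line of $H$. At least $(k-4)h$ distinct points remain. Add the $z$ uncovered points. Every chosen point is $k$-exposed, because a line outside $H$ contains at most $k$ points of $S$ in all. $\Box$

**Lemma 2.** *For $b\ge5$ and $f\ge0$,*
$$\Big(1-\frac4b\Big)\int_0^\infty\|1_{\{f\ge t\}}\|_{(b)}\,dt\ \le\ \|f\|_{(b)}\ \le\ \int_0^\infty\|1_{\{f\ge t\}}\|_{(b)}\,dt.$$

*Proof.* The upper bound is the triangle inequality.

Order all points so that larger values of $f$ come later, and let $X$ be the set of $b$-exposed points. Each level set $S$ is a final segment of this order, and its own $b$-exposed points are $X\cap S$. If $|S|\le d^2L$, parts (a) and (c) of Lemma 1 give $|X\cap S|\ge(1-4/b)\nu_b(S)$. If $S$ is larger, apply this to its last $d^2L$ points and use (4). In both cases,
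$$|X\cap S|\ge(1-4/b)\|1_S\|_{(b)}.$$
Let $I$ consist of the last $\min\{L,|X|\}$ points of $X$. It is $b$-admissible, and $|I\cap S|=\min\{L,|X\cap S|\}$. The lower bound follows from $\sum_{i\in I}f(i)=\int_0^\infty|I\cap\{f\ge t\}|\,dt$. $\Box$

The next lemma is a form of the partition of Göös, Pitassi and Watson (2017). We include its short proof.

**Lemma 3.** *Let $X$ be uniform on $[N]^m$, and let $A$ be a function on $[N]^m$ with at most $2^s$ values, where $s\ge0$ is an integer. The level sets of $A$ can be partitioned into cells $C$, each with a set $I_C\subseteq[m]$, so that:*

- *the coordinates in $I_C$ are constant on $C$;*
- *$\mathbb P\{X_J=x_J\mid X\in C\}\le(2/N)^{|J|}$ for all $J$ disjoint from $I_C$ and all $x_J$;*
- *$\sum_C\mathbb P(C)\,|I_C|\le s+1$.*

*Proof.* Let $\Omega$ be the part of a level set which is still unassigned. Choose an inclusion-maximal $I$ such that $\mathbb P\{X_I=a\mid X\in\Omega\}\ge(2/N)^{|I|}$ for some $a$. The empty set qualifies, so such an $I$ exists. Remove the cell $C:=\Omega\cap\{x_I=a\}$, put $I_C:=I$, and repeat. Maximality gives the second property.

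Since $\mathbb P(C)\le N^{-|I|}$, we have $\mathbb P(\Omega)\le2^{-|I|}$. Within one level set, all cells with $|I_C|\ge k$ lie in the set $\Omega$ from which the first such cell was removed. Over all level sets, these cells therefore have total probability at most $\min\{1,2^{s-k}\}$. Sum over $k\ge1$. $\Box$

**Lemma 4.** *Let $(X_j,Y_j)$, $1\le j\le m$, be independent pairs with $\mathbb P\{X_j=x,Y_j=y\}=T(x,y)/N$. Let $Y^\sigma$ be $Y$ with its coordinates rearranged by an independent uniform permutation $\sigma$. Let $A$ and $B$ be functions with at most $2^s$ and $2^t$ values, where $s,t\ge0$ are integers.*

*Then the law of $(A(X),B(Y^\sigma))$ is within total variation distance*
$$\frac{(s+1)(t+1)}m+\exp(6\lambda m)-1$$
*of the product of its marginals.*

*Proof.* Densities and $L^2$-norms are taken with respect to uniform probability measures. Both $X$ and $Y$ are uniform. Each pair has density $1+\chi(x,y)$, where $\chi:=NT-1$. By (E), the operator with kernel $\chi$ has norm at most $\lambda$. For $J\subseteq[m]$, the operator with kernel $\chi_J:=\prod_{j\in J}\chi(x_j,y_j)$ then has norm at most $\lambda^{|J|}$.

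Apply Lemma 3 to $A$ and to $B$, obtaining cells $C$ and $D$. It suffices to prove the bound for the pair of cells containing $X$ and $Y^\sigma$. By convexity, we may bound the distance for each fixed $\sigma$ and then average.

For fixed $\sigma$, regard the cells $D$ as sets of values of $Y$, with the sets $I_D$ permuted accordingly. The distance equals
$$\sum_{C,D}\mathbb P(C)\mathbb P(D)\big(1-\rho(C,D)\big)^+,\qquad\rho(C,D):=\mathbb E_{x\in C,\,y\in D}\prod_{j=1}^m\big(1+\chi(x_j,y_j)\big), \tag{12}$$
where $x$ and $y$ are independent and uniform in their cells.

Since $\rho\ge0$, the pairs with $I_C\cap I_D\ne\emptyset$ contribute at most their total weight. Averaged over $\sigma$, this weight is at most
$$\sum_{C,D}\mathbb P(C)\mathbb P(D)\frac{|I_C||I_D|}m\le\frac{(s+1)(t+1)}m.$$

For the other pairs, expand $\rho-1=\sum_{J\ne\emptyset}\theta_J(C,D)$, where $\theta_J:=\mathbb E_{x\in C,y\in D}\,\chi_J$. Fix a partition $J=J_1\cup J_2\cup J_3$. Consider only cells with $J\cap I_C=J_1$ and $J\cap I_D=J_2$. Write $x^{(i)}$ and $y^{(i)}$ for the coordinates in $J_i$.

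On $C$, the vector $x^{(1)}$ has a constant value $a_C$. The pair $(x^{(2)},x^{(3)})$ has a density $\varphi_C\le2^{|J|}$, so $\|\varphi_C\|_2^2\le2^{|J|}$. Likewise, on $D$ the vector $y^{(2)}$ has a constant value $b_D$, and $(y^{(1)},y^{(3)})$ has a density $\psi_D$ with $\|\psi_D\|_2^2\le2^{|J|}$. Define
$$\Phi_C(y^{(2)},x^{(3)}):=\mathbb E_{x^{(2)}}\big[\chi_{J_2}(x^{(2)},y^{(2)})\,\varphi_C(x^{(2)},x^{(3)})\big],$$
$$\Psi_D(x^{(1)},y^{(3)}):=\mathbb E_{y^{(1)}}\big[\chi_{J_1}(x^{(1)},y^{(1)})\,\psi_D(y^{(1)},y^{(3)})\big].$$
Then
$$|\theta_J(C,D)|=\Big|\mathbb E_{x^{(3)},y^{(3)}}\big[\chi_{J_3}\,\Phi_C(b_D,x^{(3)})\,\Psi_D(a_C,y^{(3)})\big]\Big|\le\lambda^{|J_3|}\|\Phi_C(b_D,\cdot)\|_2\,\|\Psi_D(a_C,\cdot)\|_2.$$

The cells $D$ with a given value of $b_D$ are disjoint subsets of a set of probability $N^{-|J_2|}$. Therefore, for each $C$,
$$\sum_D\mathbb P(D)\,\|\Phi_C(b_D,\cdot)\|_2^2\le\|\Phi_C\|_2^2\le\lambda^{2|J_2|}2^{|J|}.$$
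Symmetrically, for each $D$,
$$\sum_C\mathbb P(C)\,\|\Psi_D(a_C,\cdot)\|_2^2\le\lambda^{2|J_1|}2^{|J|}.$$
By the Cauchy–Schwarz inequality, the cells under consideration satisfy
$$\sum_{C,D}\mathbb P(C)\mathbb P(D)\,|\theta_J(C,D)|\le(2\lambda)^{|J|}.$$

Each $J$ has $3^{|J|}$ such partitions, and each pair with $I_C\cap I_D=\emptyset$ belongs to exactly one of them. These pairs therefore contribute at most
$$\sum_{J\ne\emptyset}(6\lambda)^{|J|}=(1+6\lambda)^m-1\le\exp(6\lambda m)-1$$
to (12). $\Box$
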